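# Deconfounding via Treatment Intent: How Often Must a Patient Be Shown?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unobserved confounding is usually addressed by randomizing treatment or by measuring more covariates. Plečko et al. recently proposed finding out what to measure by asking an expert why one unit was treated and another was not. We ask whether the expert's answers can replace the measurement itself. We keep a single bit of each answer, namely whether the expert has any explanation. What these bits reveal depends on the *cap*, the number of pairs in which one unit may appear. With cap one, even the sign of the effect of treatment on the treated is unidentified. Cap two identifies the effect when untreated risk is monotone, but not in general. Cap three identifies it without monotonicity, for any number of arbitrarily dependent confounders. We then determine the price of a cap for one continuous confounder. Without a cap, $O(\varepsilon^{-2}\log(1/\varepsilon))$ questions give accuracy $\varepsilon$. With any sufficiently large fixed cap, the best adaptive design needs $\varepsilon^{-\Theta(\log\log\log(1/\varepsilon))}$ questions.

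## 1 Introduction

Observational records seldom contain everything that was known when a treatment was chosen. Adjusting for the recorded covariates $Z$ can therefore give a biased estimate of the effect of a treatment $X$ on an outcome $Y$. Plečko et al. [1] point out that the missing variables $U$ were available to the decision-maker. Their design, confounder detection via treatment intent, shows this expert a treated and an untreated unit and elicits a variable that explains the different decisions.

The output is a list of variable names. To estimate the effect of treatment on the treated,
$$\mathrm{ETT}=\mathbb E[Y_{x_1}-Y_{x_0}\mid X=1],$$
one must still measure the named variables. In the intensive care unit (ICU) study of [1], adjusting for them did not significantly change the estimate, and the authors suspect noisy measurement. Comparing two patients may be easier than scoring each of them, which suggests using the answers directly. A small example shows the difficulty.

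**Example 1 (Mechanical Ventilation in Two ICUs).** In each of two ICUs, half of the patients are ventilated. A binary $U$ indicates difficulty breathing. Mortality is $0.4$ among the ventilated, independently of $U$, and $0.3$ among the rest. Write $m(u)=P(Y=1\mid X=0,U=u)$.

| ICU | $P(U=1\mid X=1)$ | $P(U=0\mid X=0)$ | $m(0)$ | $m(1)$ | ETT |
|---|---|---|---|---|---|
| A | 0.8 | 0.5 | 0.2 | 0.4 | $+0.04$ |
| B | 0.5 | 0.8 | 0.2 | 0.7 | $-0.05$ |

The physician cites $U$ when only the ventilated patient has difficulty breathing. In both ICUs this happens in 40% of pairs, and the untreated patient dies in 20% of those pairs. The answer and the two outcomes thus have the same joint law in A and B. No number of disjoint pairs reveals whether ventilation helps.

**Example 1 (Continued – Showing a Patient Twice).** Compare one untreated patient with two ventilated patients. The physician cites $U$ both times with probability $0.32$ in A and $0.20$ in B, so the ICUs can now be told apart.

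Reuse therefore carries information. It is also limited in practice: the study in [1] lets each patient appear at most three times. Our central question is how often a unit must be shown for the answers alone to remove the confounding. Our contributions are the following:

1. We find the exact cap at which one bit per answer identifies the ETT. It is two under monotone risk and three in general (Theorem 1).
2. We prove that no fixed cap permits a polynomial budget, even for adaptive designs, although uncapped designs are nearly parametric (Theorem 2).
3. We construct a design with a constant cap that matches this lower bound, up to a constant factor in the exponent (Theorem 2).

**Related work.** The guarantees in [1] concern detection and do not identify an effect. The closest identification results use network links as proxies for latent confounders. They rely on a growing number of links per unit [2], on learned embeddings that suffice for adjustment [3], or on linked units becoming increasingly similar [4]. Our identifying designs link independently sampled units, at most three times each. Bounded-degree subgraph counts do not determine a general graph [5], so the order structure of explanations matters. Our use of linear combinations of paths is in the spirit of the connectors of Lovász and Szegedy [6].

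The cap is the *fragile complexity* of Afshani et al. [7], who study exact sorting and selection in a given list. Aiyer and Shao [8] use moment matching to bound the number of repeated comparisons needed for ranking. Our lower bound matches iterated integrals by concatenation, as in Lyons and Xu [9], with a cancellation modeled on Yoshida's [10]. Its new ingredient is the control of adaptive designs. Our upper bound mass-produces small ordered chains, an idea that goes back to [11].

## 2 Deconfounding via Treatment Intent

Let $W=(Z,U)\in\mathbb R^d$ be back-door admissible, and let $Y$ be binary. Write $\mu_x$ for the law of $W$ given $X=x$, and $m(w)=\mathbb E[Y\mid X=0,W=w]$. Then
$$\mathrm{ETT}=\mathbb E[Y\mid X=1]-\int m\,d\mu_1 .$$
We assume throughout:

- **Overlap.** The propensity $\pi(w)=P(X=1\mid W=w)$ is bounded away from $0$ and $1$.
- **Regularity.** Some coordinates of $W$ take finitely many values, and given these, the others have a joint density. Either group may be empty.

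Under the perfect extraction model of [1], the candidate explanations for a treated unit $i$ and an untreated unit $j$ are the coordinates in which $W_i$ exceeds $W_j$. We record only the *verdict*
$$S_{ij}=\mathbf 1\{\text{there is no candidate}\}=\mathbf 1\{W_i\le W_j\text{ coordinatewise}\}.$$
It does not depend on how the expert chooses among candidates. Unless $Z_i\le Z_j$ it is known to be zero, so only the $Z$-dominance pairs of [1] need to reach the expert.

A *design* reads the records $(Z,X,Y)$ of finitely many units from an unlimited i.i.d. pool. It submits treated–untreated pairs, possibly adaptively and at random. It has *budget* $B$ if it submits at most $B$ pairs, and *cap* $k$ if no unit appears in more than $k$ of them. The ETT is *identified at cap $k$* if it is equal in any two models that give the same data law under every design with cap $k$.

Our first main result is the following. Proofs are in Appendix A.

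**Theorem 1 (Identification threshold).**

- **(a)** At cap one, the sign of the ETT is not identified, even for a single binary confounder with increasing $\pi$ and $m$.
- **(b)** At cap two, the ETT is identified among models in which $m$ is coordinatewise non-decreasing.
- **(c)** Without monotonicity, the ETT is not identified at cap two, even for finitely supported $W\in\mathbb R^2$.
- **(d)** At cap three, the ETT is identified.

The designs for (b) and (d) are non-adaptive and do not require knowing $d$.

### 2.1 Two Appearances

Define $K:L^2(\mu_0)\to L^2(\mu_1)$ and its adjoint by
$$Kf(w)=\int_{v\ge w}f(v)\,d\mu_0(v),\qquad K^*g(v)=\int_{w\le v}g(w)\,d\mu_1(w).$$
Risk is observed under $\mu_0$, but it must be averaged under $\mu_1$. The next result carries any monotone function from one arm to the other.

**Proposition 1 (Monotone transfer).** Let $\phi$ be bounded, Borel and coordinatewise non-decreasing. Put $T_0=KK^*$ and $T_1=K\phi K^*$, where $\phi$ acts by multiplication. The numbers
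$$\langle 1,T_{e_1}\cdots T_{e_n}1\rangle,\qquad n\ge1,\ e\in\{0,1\}^n,\tag{1}$$
determine $\int\phi\,d\mu_1$.

For $\phi=m$ these numbers are observable. Arrange $n+1$ treated and $n$ untreated units alternately along a path. Then (1) is the probability that all verdicts equal one and that the $l$-th untreated unit has $Y=1$ whenever $e_l=1$. In the ICU, the hypothesis says that a patient who is sicker in every respect is at least as likely to die without ventilation. No positive dependence among the severity markers is needed.

### 2.2 Three Appearances

Example 2 in Appendix B shows that paths and cycles can fail when risk is not monotone. However, the verdicts themselves supply monotone functions.

**Proposition 2 (Monotone expansion).** The functions $\phi_j=(K^*K)^jm$, $j\ge1$, are bounded and non-decreasing. Let $m_n$ be the $L^2(\mu_0)$ projection of $m$ onto the span of $\phi_1,\dots,\phi_n$. Then $\int m_n\,d\mu_1\to\int m\,d\mu_1$.

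A factor $\phi_j$ is inserted into (1) by attaching a side path to an untreated unit. This is the only use of a third appearance. The cap of three chosen in [1] is thus exactly the identification threshold for verdicts.

### 2.3 The Price of a Cap

We now count questions. Let $\mathcal P$ consist of the models in which $W=U$ is uniform on $[0,1]$ and $\pi,m:[0,1]\to[\frac14,\frac34]$ are non-decreasing and 1-Lipschitz. Let $B_k(\varepsilon)$ be the least budget of a cap-$k$ design that estimates the ETT within $\varepsilon$, with probability at least $2/3$, in every model of $\mathcal P$. Logarithms are to base two.

**Theorem 2 (Optimal budget).** There are absolute constants $c,C,k_0>0$ such that, for fixed $k$ and all sufficiently small $\varepsilon$:

- **(a)** $B_k(\varepsilon)\ge\varepsilon^{-c\log\log\log(1/\varepsilon)/\log k}$ if $k\ge2$;
- **(b)** $B_k(\varepsilon)\le\varepsilon^{-C\log\log\log(1/\varepsilon)}$ if $k\ge k_0$;
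- **(c)** $B_\infty(\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon)$.

For the lower bound, divide $[0,1]$ into dyadic *$y$-cells* of length $2^{-y}$. Join two units if they have been compared and lie in the same $y$-cell. Call the connected components *$y$-clusters*. Large clusters at fine scales are expensive to create, and without them the ETT cannot be estimated accurately.

**Proposition 3 (Clusters stay small).** Fix $k\ge2$ and let $L$ be large. Put $a=\lfloor\log\log L/(4\log k)\rfloor$ and $s=a+3$. Suppose the density of $U$ given any record lies in $[\frac12,2]$. Under any design with cap $k$ and budget $B$, the probability that some $L$-cluster has at least $2s$ units is at most $2B\,2^{-aL/2}$.

**Proposition 4 (Small clusters are uninformative).** For these $L$ and $s$, there are two models in $\mathcal P$ that satisfy the density bound and whose ETTs differ by more than $2\cdot2^{-3L}$. Under any design, the total variation distance between their data laws is at most the probability that some $L$-cluster has at least $2s$ units.

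### 2.4 A Design That Attains the Bound

The upper bound produces untreated units near prescribed quantiles of the treated population. Rescale $U$ so that $\mu_1$ is uniform on $[0,1]$, and identify each unit with its position. For an absolute constant $\eta\in(0,1)$, a *level-$y$ source at $q$* is a procedure that uses fresh units, ignores outcomes, and returns one unit of each arm. Each returned unit $V$, called an *anchor*, satisfies
$$P(|V-q|>r2^{-y})\le\eta^{\sqrt r}\qquad\text{for all }r\ge1.\tag{2}$$

**Proposition 5 (Sources under a constant cap).** A design with cap $k_0$ and budget $2^{O(L\log\log L)}$ can, with probability $1-o(1)$, set up level-$L$ sources at every $q\in2^{-L}\mathbb Z\cap[0,1]$. A call to any of them uses $2^{O(L\log\log L)}$ comparisons in expectation.

The triple logarithm arises as follows. Locating a unit to $L\approx\log(1/\varepsilon)$ bits economically takes about $\log L$ successive tests, which exceeds the cap. The unit can delegate tests to helpers known to lie on either side of it, and the helpers can delegate in turn. A chain of about $\log\log L$ helpers suffices. Keeping this chain together costs a constant factor per helper and per bit.

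**Limitations and future work.** Our results are theoretical and assume that the expert correctly reports whether an explanation exists. Example 2 concerns verdicts, and recording the names of cited variables might lower the general threshold to two. Theorem 2 covers one continuous confounder. The constant $k_0$ is very large, and we do not prove the upper bound for smaller caps. In practice, Theorem 2 argues for reusing reference patients freely.

# Supplementary Material

## A Proofs

### A.1 Identification

**Lemma 1.** The operator $K$ is injective. For every Borel down-set $D$, the closure of $KL^2(D,\mu_0)$ is $L^2(D,\mu_1)$.

*Proof.* We first show that $g=0$ whenever $g$ is supported in $D$ and $K^*g=0$ a.e. on $D$. By overlap, $\mu_0$ and $\mu_1$ have the same null sets.

Write $w=(b,x)$, with discrete part $b$, and let $p$ be the density of $\mu_1$. By induction over the finitely many values of $b$, assume $g(b',\cdot)=0$ for all $b'<b$. Then
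$$F(x)=\int_{x'\le x}(gp)(b,x')\,dx'$$
vanishes a.e. on $E=\{x:(b,x)\in D,\ p(b,x)>0\}$. If there is no continuous part, this says that $g(b)=0$.

Otherwise, every density point of $E$ lies in arbitrarily small axis-parallel cubes with all vertices in $E\cap\{F=0\}$. Indeed, each vertex misses this set for only a vanishing fraction of the translates containing the point. By inclusion–exclusion, $gp$ integrates to zero over such a cube. Lebesgue differentiation gives $g(b,\cdot)=0$ a.e. on $E$.

Since $D$ is a down-set, $K$ maps $L^2(D,\mu_0)$ into $L^2(D,\mu_1)$. We have just shown that the image has trivial orthogonal complement there. The same argument on all of $\mathbb R^d$, with the order reversed and the arms exchanged, shows that $K$ is injective. ∎

**Proof of Proposition 1.** Let $G$ be the closed span of $1$ and all $T_{e_1}\cdots T_{e_n}1$, and let $H=\overline{K^*G}$. Then $KH\subset G$ and $KH^\perp\subset G^\perp$. Since $K$ is injective, $Kf\in G$ implies $f\in H$. Taking $f=\phi K^*g$ with $g\in G$ gives $\phi H\subset H$. Hence $H$ and $H^\perp$ are invariant under multiplication by $\phi$, and under its spectral projections $\mathbf 1_D$, where $D=\{\phi\le t\}$.

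This $D$ is a down-set, so Lemma 1 gives
$$L^2(D,\mu_1)=\overline{K\mathbf 1_DH}\oplus\overline{K\mathbf 1_DH^\perp}.$$
The second summand is orthogonal to $1\in G$, and the projection of $1$ onto the left side is $\mathbf 1_D$. Therefore
$$\mu_1(\phi\le t)=\big\|\operatorname{proj}_{\overline{K\mathbf 1_DH}}1\big\|^2.\tag{3}$$

Now take a second model and function $\phi'$ with the same numbers (1). Equality of Gram matrices gives a unitary $\Phi_1:G\to G'$ with $\Phi_11=1$ and $\Phi_1T_e=T_e'\Phi_1$. For $g,h\in G$ we have
$$\langle K^*g,K^*h\rangle=\langle g,T_0h\rangle,\qquad\langle K^*g,\phi K^*h\rangle=\langle g,T_1h\rangle.$$
So $K^*g\mapsto K'^*\Phi_1g$ extends to a unitary $\Phi_0:H\to H'$ that intertwines $\phi$ with $\phi'$, and hence their spectral projections. Also $\Phi_1K=K'\Phi_0$ on $H$. The right side of (3) is therefore the same in both models, for every $t$. ∎

**Proof of Proposition 2.** Each $\phi_j$ is $K^*$ applied to a function with values in $[0,1]$, so it is bounded and non-decreasing. The operator $K^*K$ is an injective positive contraction. By the spectral theorem, $m-(I-K^*K)^nm\to m$. These approximants lie in the span of $\phi_1,\dots,\phi_n$, so $m_n\to m$ in $L^2(\mu_0)$. Overlap gives convergence in $L^1(\mu_1)$. ∎

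**Proof of Theorem 1.** The probability of a transcript is a product of two factors. One comes from the design's choices and does not depend on the model. The other is the probability of the records and verdicts on the realized graph, regarded as fixed. To prove non-identification it therefore suffices to consider fixed graphs. Part (a) is then Example 1, and part (c) is Example 2. Part (b) is Proposition 1 with $\phi=m$.

For (d), attach an alternating path with $2j$ edges to an untreated unit with $W=w$. The product of the path's verdicts and the outcome at its far end has conditional mean $\phi_j(w)$. Attaching such a path to each untreated unit with $e_l=1$ realizes (1) for $\phi=\phi_j$, with cap three. Thus every $\int\phi_j\,d\mu_1$ is identified.

The normal equations for $m_n$ involve only $\langle m,(K^*K)^jm\rangle$ with $j\ge1$. These are observed on paths with two untreated ends. Hence every $\int m_n\,d\mu_1$ is identified, and Proposition 2 finishes the proof. ∎

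### A.2 The lower bound

**Proof of Proposition 3.** Condition on all records and on the design's random seed. Call a cluster *large* if it has at least $2s$ units, and *small* otherwise. Let $N(y)$ be the expected number of units that end in a large $y$-cluster, and put $N(-1)=2B$. Let $N'(y)$ be the expected number that end in a $y$-cluster of size at least $s$. Set
$$H=\max_{-1\le y\le L}2^{ay}N(y).$$
We show that this maximum is not attained at a large $y$.

*Step 1: small clusters are spread out.* Condition on the verdicts up to a fixed time and on the $x$-cells of all units. Comparisons between different cells impose no further constraint, so the $x$-clusters are independent. The constraints on a cluster of $n$ units allow at least one total order. Hence the positions in a small cluster have joint density at most $\Lambda=4^{2s}(2s)!$ relative to independent uniform points in its cell.

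A unit's *entry level* at that time is the least $x\ge0$ for which its $x$-cluster is small. Whether it equals $x$ is determined by the conditioning above. If it does, then for $y\ge x$ the unit's $y$-cluster has at least $s$ units with conditional probability at most $\Lambda4^s2^{-(s-1)(y-x)}$.

A unit with entry level $x\ge1$ ends in a large $(x-1)$-cluster. Since $s-1=a+2$, for $0\le x\le y\le L$ we have
$$E(x,y):=\sum_{x'=0}^{x}\Lambda4^s2^{-(s-1)(y-x')}N(x'-1)\le\Gamma H2^{-ay-(y-x)},$$
where $\Gamma=\Lambda4^s2^{a+1}$. Classifying the compared units by their final entry level gives
$$N'(y)\le N(y)+E(y,y)\le(1+\Gamma)H2^{-ay}.$$

*Step 2: long jumps are rare.* A unit *jumps over $[x,y]$* if its $x$-cluster is small just before some comparison and its $y$-cluster is large just after. Let $J(x,y)$ be the expected number of such units.

That comparison joins a unit $i$ in the jumper's $y$-cluster to a unit $j$. The unit $j$ lies outside the $x$-cluster of $i$, since otherwise the merged cluster would be small. Fewer than $2s$ units jump together with $i$. Before the comparison, at least one of the two $y$-clusters has $s$ or more units.

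- Suppose it is that of $j$. The expected number of appearances of a unit in such a cluster is at most $kN'(y)$. Condition as in Step 1, and also on all positions outside the $x$-cluster of $i$. Then $i$ lies in the $y$-cell of $j$ with probability at most $\Lambda2^{-(y-x)}$.
- Suppose it is that of $i$. The entry level of $i$ is at most $x$. By Step 1, the expected number of such appearances is at most $kE(x,y)$.

With $Q=2sk(\Lambda(1+\Gamma)+\Gamma)$, we conclude that
$$J(x,y)\le QH2^{-ay-(y-x)}.\tag{4}$$

*Step 3: some jump must be long.* Put $R=k^{2s}$, $d_0=0$ and $d_{l+1}=(a+1)d_l+\lceil\log(2QR)\rceil$. Let $d_R\le y\le L$, and take a unit that ends in a large $y$-cluster. For $0\le l\le R$, let $t_l$ be the first time its $(y-d_l)$-cluster is large.

The comparison at time $t_l$ has an endpoint within distance $2s-2$ of this unit in the final comparison graph. There are at most $R$ such comparisons. Since $t_0\ge\dots\ge t_R$, two consecutive times coincide, and the unit jumps over the corresponding interval. By (4),
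$$N(y)\le\sum_{l<R}J(y-d_{l+1},y-d_l)\le QH2^{-ay}\sum_{l<R}2^{(a+1)d_l-d_{l+1}}\le\tfrac12H2^{-ay}.$$
The maximum defining $H$ is thus attained below $d_R$, so $H\le2B\,2^{ad_R}$.

Our choice of $a$ gives $R\le k^6\sqrt{\log L}$ and $d_R\le\lceil\log(2QR)\rceil(a+1)^R=L^{o(1)}$. Hence $N(L)\le2B\,2^{-aL/2}$ for large $L$, and Markov's inequality applies. ∎

For $e\in\{0,1\}^n$, write
$$I_e(g)=\int_{0<t_1<\dots<t_n<1}\prod_ig(t_i)^{e_i}\,dt.$$

**Lemma 2.** For every $r\ge1$ there are $4^r$-Lipschitz functions $g,\tilde g:[0,1]\to[-1,1]$, vanishing at both endpoints, such that $I_e(g)=I_e(\tilde g)$ for all words of length at most $r$, and $\int g^2-\int\tilde g^2\ge6^{-r}$.

*Proof.* For $r=1$, take $\tilde g=0$ and let $g$ interpolate linearly through $(0,0)$, $(\frac14,1)$, $(\frac34,-1)$, $(1,0)$.

Given the pair for $r$, put $\lambda=2^{1/(r+1)}$. On $[0,2+\lambda]$, concatenate $g$, $g$, and a copy of $\tilde g$ stretched in time by $\lambda$. Form a second function with $g$ and $\tilde g$ exchanged.

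Split each iterated integral according to which variables fall in which piece. For words of length at most $r$, all terms agree. For length $r+1$, only the terms confined to one piece can differ. Their total difference is $(2-\lambda^{r+1})(I_e(g)-I_e(\tilde g))=0$.

Now rescale time to $[0,1]$. The Lipschitz constant grows by a factor of at most $2+\lambda<4$. The difference of the squared integrals is multiplied by $(2-\lambda)/(2+\lambda)>1/6$. ∎

**Proof of Proposition 4.** Apply Lemma 2 with $r=4s$, and extend $g$ and $\tilde g$ periodically. With $h=2^{-L}$ and $\sigma=h4^{-r}/6$, set
$$\pi(u)=\frac13+\frac u6+\sigma g(u/h),\qquad m(u)=\frac1{4(1-\pi(u))}.$$
Let treated outcomes be fair coin flips. The second model uses $\tilde g$. Both lie in $\mathcal P$, and $\pi\in[\frac13,\frac12]$. Given $U$, the four records have probabilities $\pi/2$, $\pi/2$, $1/4$ and $3/4-\pi$. This gives the density bound.

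We have $\mathrm{ETT}=\frac12-\frac{12}5\int\Psi(\pi)$, where $\Psi(p)=p/(4(1-p))$ satisfies $\Psi''\ge1$ on $[\frac13,\frac12]$. Expand in $\sigma$. On each $L$-cell, $\Psi'(\frac13+\frac u6)$ is quadratic up to $O(h^3)$, and $\Psi''(\frac13+\frac u6)$ is constant up to $O(h)$. Lemma 2 gives $\int t^j(g-\tilde g)=0$ for $j\le2$. So the ETTs differ by at least
$$\sigma^26^{-r}-O(\sigma h^3+\sigma^2h).$$
Since $r=O(\log\log L)$, this exceeds $2h^3$ for large $L$.

Augment the transcript with the $L$-cells of the units read. Up to the design's factor, its probability is a product of one integral per $L$-cluster. In within-cell coordinates $t_i$, the integrand is a product of order indicators and of one linear combination of $1,t_i,g(t_i)$ for each unit. The coefficients are the same in both models.

Write $t_i=\int_0^1\mathbf 1\{t_i'<t_i\}\,dt_i'$ and split the domain into total orders. A cluster of $n$ units then contributes a fixed linear combination of the $I_e(g)$ of length at most $2n$. Thus every augmented transcript whose clusters have fewer than $2s$ units is equally likely in the two models. This proves the total variation bound. ∎

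### A.3 The upper bounds

**Proof of Proposition 5.** After rescaling, both arms have densities in $[\frac19,9]$. We build sources at all grid points by induction on the level $y\le L$. Fresh units serve as level-0 sources. Fix $y\ge1$ and $q$. For $j\ge1$ put
$$w=2^{-y},\qquad r_j=2^{2^{j+1}}w,$$
$$I_j=[q-r_j,q+r_j]\cap[0,1],\qquad I_j^+=[q-6r_j,q+6r_j]\cap[0,1].$$
Note that $I_j^+\subset I_{j+1}$.

The upper side is *active at stage $j$* if $q+6r_j\le1$. It then uses *inner* anchors aimed at $q+2r_j$ and *outer* anchors aimed at $q+4r_j$, both from sources of level $y-2^j\ge0$. The lower side is symmetric. Each anchor comes from its own call, belongs to the arm opposite to the unit it tests, and is used once.

An anchor is *good* if it lies within $r_j$ of its target. By (2), it is bad with probability at most $\eta^{2^{2^{j-1}}}$. In Steps 1 and 2, suppose that anchors are drawn conditionally on being good.

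*Step 1: one stage.* A random chain of units with alternating arms is *$j$-flat* if its density is proportional to
$$\mathbf 1\{u_1<\dots<u_n\}\prod_ip_i(u_i)\theta_i(u_i),\qquad\mathbf 1_{I_j}\le\theta_i\le\mathbf 1_{I_j^+},$$
where $p_i$ is the density of the arm of unit $i$. Let $T$ be the least $j$ at which neither side is active. A fresh unit is $T$-flat.

An *attempt* at stage $j<T$ takes a $(j+1)$-flat chain and does the following on each active side, according to a schedule fixed in Step 2.

1. It appends zero or more independent $(j+1)$-flat single units, called *helpers*, checking each new adjacency by a comparison.
2. It designates an end unit and checks that this unit lies on the inward side of an inner anchor.
3. If there are units beyond the designated end, it checks that the nearest one lies beyond an outer anchor, and drops them all.

If any check fails, the attempt is repeated with entirely new inputs.

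The surviving chain is $j$-flat. Indeed, good inner anchors lie inside good outer anchors, so checks 2 and 3 imply the order between kept and dropped units. Integrating out the dropped units therefore gives a constant. The kept units lie in $I_j^+$, where the old $\theta_i$ equal one. Finally, check 2 contributes a factor for each end unit that equals one on $I_j$.

Suppose the attempt involves $n$ chain units. It succeeds if they are ordered, the kept ones lie in $I_j$, and the dropped ones lie in $[q+5r_j,q+6r_j]$ or its mirror image. This region has volume at least $r_j^n/n!$. The joint density on it is at least $(81\cdot12r_{j+1})^{-n}$. The success probability is therefore at least
$$\big(972\,n\,2^{2^{j+1}}\big)^{-n}.\tag{5}$$

*Step 2: the schedule.* To produce a $b$-flat single unit, start with a fresh unit and run stages $T-1,\dots,b$. On each side the active stages form an interval $[b,e]$, possibly empty, which the unit *serves*.

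A unit serves an interval $[b,e]$ by splitting it into $[c+1,e]$ and $[b,c]$, where
$$c=\min(2b,\lfloor(b+e)/2\rfloor).$$
For each nonempty part $[b',e']$, the unit is itself the designated end at stage $b'$. If $e'>b'$, a new helper is attached to it at stage $e'$ and serves $[b'+1,e']$. Helpers are produced recursively by the same procedure. After stage $b$, only the original unit remains.

A unit appears at most eight times in its own production: two attachments and two anchor checks per side. It appears at most six more times as a helper.

Consider the nested served intervals that contain a stage $j$. A split with $c=2b<j$ at least doubles the left endpoint, so there are at most $\log j$ such splits. After any other split we have $e\le3b+1\le3j+1$, and all further splits are at midpoints. The nesting depth is therefore $O(\log(j+1))$. Every helper present at stage $j$ serves an interval containing $j$ or $j+1$. So an attempt involves at most $n_j=O(\log(j+1))$ chain units.

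Each attempt consumes at most $n_j$ outputs of stage $j+1$. By (5), the expected number of stage-$j$ attempts used to produce a 1-flat unit is at most
$$\prod_{i\le j}n_i\big(972\,n_i2^{2^{i+1}}\big)^{n_i}\le A_j:=2^{C_12^j\log(j+1)},$$
for an absolute constant $C_1$.

*Step 3: actual anchors.* Put $\gamma=10^{-6}$. Run the production of a 1-flat unit with the actual anchors. Abort if the number of attempts at some stage $j$ would exceed $2^jA_j/\gamma$.

With good anchors, Markov's inequality bounds the abort probability by $\gamma$. The probability of meeting a bad anchor is at most
$$\sum_{j\ge1}4\gamma^{-1}2^jA_j\,\eta^{2^{2^{j-1}}},$$
which is below $\gamma$ for all sufficiently small $\eta$. Couple the actual and ideal runs until the first bad anchor. With probability at least $1-2\gamma$, both finish with the same output.

Let $\nu_x$ be the output law of a completed run in arm $x$. A 1-flat unit falls in any interval $J\subset I_1$ of length $w/12$ with probability at least $1/(81\cdot192\cdot12)>5\gamma$. Hence
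$$\nu_x(J)>3\gamma.\tag{6}$$

On an active side, the output is bounded by a stage-1 inner anchor, which has level $y-2$ and is aimed at distance $32w$ from $q$. A run uses a bounded number of these. On an inactive side, the output is within $96w$ of $q$. So (2) gives
$$\nu_x(|u-q|>rw)\le C_2\eta^{\sqrt r/3}\qquad(r\ge96),\tag{7}$$
with $C_2$ independent of $\eta$.

*Step 4: sharpening.* A *trial* draws $M\ge8/\gamma$ units from each of $\nu_0$ and $\nu_1$ and compares all $M^2$ pairs. The *rank* of an untreated unit is the fraction of treated units below it.

Given a threshold $\alpha\in\{0,1/M,\dots,1\}$, let $V^-$ be an untreated unit of largest rank at most $\alpha$, and $V^+$ one of smallest rank above $\alpha$. Accept if both exist and their ranks lie in $[\gamma,1-\gamma]$. On acceptance, return $V^-$ and a treated unit between $V^-$ and $V^+$. Write $\Delta=\max_\pm|V^\pm-q|/w$.

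Acceptance with $\Delta>r$ forces at least $\gamma M$ treated units to be farther than $rw$ from $q$. Counting four-element subsets of these units and using (7), we get, for every $\alpha$,
$$P(\text{accept},\ \Delta>r)\le C_3\eta^{4\sqrt r/3}\le\tfrac12\eta^{\sqrt r}\qquad(r\ge96).\tag{8}$$
Here $C_3$ depends on neither $M$ nor $\eta$. We now fix $\eta$ small enough for (8) and Step 3.

Next take an interval in $[0,1]$ of length $w/2$ with $q$ as an endpoint. Divide it equally by points $z_0<\dots<z_6$, and let $\alpha^*$ be the threshold nearest to $\nu_1([0,z_3])$. By the Dvoretzky–Kiefer–Wolfowitz inequality and (6), two events hold with probability tending to one as $M\to\infty$, uniformly in the model, $y$ and $q$:

- the treated empirical distribution function is everywhere within $\gamma$ of that of $\nu_1$;
- both $[z_1,z_2]$ and $[z_4,z_5]$ contain an untreated unit.

On these events, (6) shows that the trial with threshold $\alpha^*$ accepts and that $z_0<V^-<V^+<z_6$. In particular, $\Delta\le\frac12$.

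*Step 5: calibration.* For a positive integer $p$, define
$$\operatorname{score}(\alpha)=P(\text{reject})+\sum_\pm\mathbb E\big[((V^\pm-q)/w)^{2p};\ \text{accept}\big].$$
By (8), each moment of $\Delta\,\mathbf 1\{\text{accept}\}$ is bounded uniformly in $M$. Cauchy–Schwarz then gives $\operatorname{score}(\alpha^*)\le2\cdot4^{-p}+o(1)$ as $M\to\infty$. Fix absolute constants $p$, and then $M$, so that $\operatorname{score}(\alpha^*)\le\eta^{10}/6$.

If $\operatorname{score}(\alpha)\le\eta^{10}/2$, then repeating trials until acceptance gives a level-$y$ source. Indeed, acceptance has probability at least $\frac12$. So (2) follows from Markov's inequality for $r\le96$, and from (8) for larger $r$.

Scores can be estimated from verdicts. For fresh treated units $U_1,\dots,U_{2p}$, the product $\prod_i(\mathbf 1\{U_i\le V\}-q)$ has conditional mean $(V-q)^{2p}$. By Hoeffding's inequality, $O(L2^{4pL})$ trials estimate a score within $\eta^{10}/6$, except with probability $2^{-3L}$. Choose the threshold with the least estimate. By a union bound over $(y,q,\alpha)$, all calibrations succeed with probability $1-o(1)$. No unit appears more than $k_0=M+2p+15$ times.

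*Step 6: cost.* Let $c_y$ be one plus the largest expected cost of a call at level at most $y$, given successful calibration. A call makes $O(1)$ runs in expectation. Each run makes at most $2^jA_j/\gamma$ attempts at stage $j$. Each attempt uses at most $n_j+4$ comparisons and four anchors of level $y-2^j$.

Active stages have $j\le\log L$. Hence, for some $\rho=2^{O(\log\log L)}$,
$$c_y\le\sum_{j\ge0:\ 2^j\le y}\rho^{2^j}c_{y-2^j},\qquad c_0=1,$$
where the term $j=0$ covers the comparisons of Step 4. Since $\sum_j2^{-2^j}<1$, induction gives $c_y\le(2\rho)^y$.

Calibration requires $2^{O(L)}$ trials in total. Its expected cost, counted up to the first failed calibration, is therefore $2^{O(L\log\log L)}$. Stopping at $L$ times this bound adds only $o(1)$ to the failure probability. ∎

**Proof of Theorem 2.** *(a)* Take $L=\lfloor\frac13\log(1/\varepsilon)\rfloor$. An estimator with the required accuracy distinguishes the models of Proposition 4, so their data laws are at total variation distance at least $1/3$. Proposition 3 then gives $B\ge2^{aL/2}/6$, which is the claim.

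*(b)* On the rescaled axis, $m$ is 3-Lipschitz and $\int m\,d\mu_1=\int_0^1m$. Take $L=\lceil2\log(1/\varepsilon)\rceil$ in Proposition 5. Draw a uniform grid point, call its source, and read the outcome of the untreated anchor. Sources ignore outcomes, so by (2) this outcome has mean $\int_0^1m+O(2^{-L})$. Average $O(\varepsilon^{-2})$ such outcomes, and estimate $\mathbb E[Y\mid X=1]$ from the records. Markov's inequality turns the expected cost into a fixed budget of $2^{O(L\log\log L)}$.

*(c)* Draw $n$ units. Ordered by $U$, they form maximal *blocks* of units from the same arm. Given the positions, the arms are independent with probabilities in $[\frac14,\frac34]$. So the longest block has expected length $O(\log n)$, and the squared block lengths have expected sum $O(n)$.

The ordered list of blocks can be built by insertion. For each new unit, run a binary search over one representative from each block of the opposite arm. Then compare the unit with all members of the at most two blocks whose representatives bracket it. This uses $O(n\log n)$ comparisons in expectation.

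Match all members $i$ of a treated block to one member $j(i)$ of the next block, or of the previous block if there is no next one. The sum $\sum_i|U_i-U_{j(i)}|$ is at most twice the longest block length. The sum $\sum_i(Y_{j(i)}-m(U_{j(i)}))$ has second moment $O(n)$. Hence the average of $Y_i-Y_{j(i)}$ over the treated units is $\mathrm{ETT}+O_P(n^{-1/2})$, uniformly over $\mathcal P$. Take $n=O(\varepsilon^{-2})$ and truncate the cost by Markov's inequality. ∎

## B Example Supporting the Theory

**Example 2 (Two appearances fail without monotonicity).** Consider finite partially ordered sets whose points carry a treated mass $a(w)>0$, an untreated mass $b(w)>0$, and a risk $m(w)\in\{0,1\}$. All treated outcomes are zero.

A *pattern* is an alternating path or cycle, possibly a single vertex, with prescribed outcomes at its untreated vertices. Consider the placements of its vertices in the poset that give these outcomes and make every verdict one. The pattern's *weight* is the sum, over these placements, of the product of the corresponding masses. Weights add over disjoint unions of posets. By inclusion–exclusion, they determine the law of records and verdicts on every graph of maximum degree two.

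Let $F_n$ have one bottom point with $(a,b,m)=(1,1,0)$, lying below $n$ incomparable top points with $(a,b,m)=(n,\frac1{2n},1)$. Let $\bar F$ be $F_1$ with its two risks exchanged.

Define $K$ from the unnormalized masses. Functions on $F_n$ that are constant on the top points have orthonormal coordinates $(f_{\rm bottom},nf_{\rm top})$ in $L^2(a)$. In these coordinates the constant function is $v_n=(1,n)^\top$, and
$$K(1-m)K^*=P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad KmK^*=Q=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
A path with treated ends therefore has weight $v_n^\top\Omega v_n$, where $\Omega$ is the possibly empty word in $P,Q$ given by its outcomes.

In $\bar F$, the roles of $P$ and $Q$ are exchanged. The reflection that swaps $(1,0)$ and $(1,1)/\sqrt2$ exchanges $P$ and $Q$, and it sends $v_1$ to $\sqrt2v_0$. So the same path has weight $2v_0^\top\Omega v_0$ in $\bar F$. Since $v_n^\top\Omega v_n$ is quadratic in $n$, its third difference vanishes. On all paths with treated ends, this gives the identity of weights
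$$\bar F+6F_2=6F_1+2F_3.\tag{9}$$
However, $\sum_wa(w)m(w)$ equals $1+24=25$ on the left and $6+18=24$ on the right.

It remains to match the other patterns. Replacing $(a,b)$ by $(\lambda a,b/\lambda)$ multiplies a weight by $\lambda$ for paths with treated ends, by $1/\lambda$ for paths with untreated ends, and by $1$ otherwise. For every $c>0$ there are $\lambda,\lambda'>0$ with
$$1/\lambda+1/\lambda'=2,\qquad\lambda+\lambda'=2+c.$$
Rescaling two copies of a poset in this way adds $c$ times its weight on paths with treated ends, and changes no other weight.

Start from the disjoint union of two copies each of $\bar F,F_1,F_2,F_3$. For the first model, rescale the copies of $\bar F$ and $F_2$ with $c=1$ and $c=6$. For the second, rescale those of $F_1$ and $F_3$ with $c=6$ and $c=2$. By (9), all weights agree, including the total masses, so both models have the same normalizing constant. Their values of $\sum_wa(w)m(w)$ differ by one, so their ETTs differ.

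Finally, place the eight components in mutually incomparable boxes along an antidiagonal of $\mathbb R^2$. Within each box, put the top points on an antidiagonal and the bottom point below all of them. This realizes the poset as the coordinatewise order. The two models satisfy overlap and regularity, and no design with cap two can distinguish them.
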